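# On the horizon that generalized terminal state constraints can save in linear model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract - In Model Predictive Control (MPC), letting the prediction end at any steady state, rather than at the target, is meant to preserve the feasibility set and the transient with a much shorter horizon. We prove limits on this saving for controllable linear plants. They hold for every terminal weight and fallback rule.**

**First, consider one input with a symmetric bound, no state constraints and no pole at 1. Suppose that the closed loop converges from every feasible state with horizon $N\ge2$, and that no real pole lies in $(1-1/N,1)$. Then the classical terminal constraint gives at least the same feasibility set with a horizon below $(3+e-\sqrt{2e})N\approx3.39N$. This constant is the best possible. At most one real pole can lie in that interval, and the exact worst case is found for this situation too.**

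**Second, consider $m$ inputs and symmetric convex constraints, where the state constraints are either bounded, or absent with no pole at 1. Let $T$ be the minimum time needed to reach the target from all steady states within half of the constraint set. Suppose that the $k$ poles closest to 1 of an associated linear-quadratic regulator are at comparable distances from 1. Then the worst-case convergence time plus the horizon is at least of order $N(T/N)^{k/m}$. The constant depends only on $k$, $m$, the ratios of those distances and the accuracy of an ellipsoidal approximation of the constraints. The exponent is attained for all $k\ge m$.**

## 1 Introduction

When an MPC law forces the last predicted state to equal the target, its horizon must be as long as the slowest maneuver to be performed. Fagiano and Teel [1] ask instead that the prediction end at some steady state. They prove that the feasibility set does not shrink ([1, Theorem 1]). They also give an algorithm whose terminal cost becomes nearly optimal in finite time, provided that every non-optimal steady state can reach a uniformly cheaper one within the horizon ([1, Assumption 7 and Theorem 3]). Their simulations suggest that a much shorter horizon then gives almost the same closed-loop behavior.

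Free terminal steady states were used earlier in MPC for tracking [2]. There, the candidate steady states are kept strictly inside the constraints, and a horizon equal to the controllability index suffices for convergence (see the tutorial [3]). Self-tuning weights and terminal regions are treated in [4]. Transient performance is bounded from above in [5,6], and the optimum is recovered as the horizon grows. The closest comparison of horizons is [5, Lemma 3], which shows that some problem-dependent horizon makes standard MPC feasible wherever MPC for tracking is. Slow motion with short horizons has been observed for plants with integrators [3, Section III-C]. Outside MPC, it is known that one-sided inputs may impose a positive minimal control time [7]. We are not aware of a plant-independent limit on the horizon saved, or of a general lower bound on the time lost.

In this paper we prove one result of each kind. Theorem 1 concerns controllers that converge on the whole feasibility set, as in [1, Theorem 3]. For plants with one saturating input, no state constraints and no pole at 1, it gives the exact worst-case saving, which is a factor below $3.39$ unless one real pole is slower than the horizon. Theorem 2 asks for convergence only from interior steady states, as in [2], and allows several inputs and state constraints. Its lower bound holds for each individual plant, and Theorem 3 shows that its order cannot be improved in general.

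The proofs represent rest-to-rest motions by polynomials with prescribed zeros and smooth them by convolution, as in input shaping [8]. The extremal plant of Theorem 1 is a delay difference equation, taken in the case $\tau=N$ at its classical oscillation threshold [9]. Theorem 2 is reduced to an extremal problem for polynomials with prescribed zeros, of a type studied in [10].

Section 2 fixes the setting. Sections 3 and 4 deal with the horizon and the convergence time, respectively. Section 5 contains two examples and Section 6 concludes. Two estimates are proved in the Appendix.

## 2 Notation and problem formulation

The plant is

$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with constraint set $\mathcal Z=\mathbb X\times\mathbb U$ and stage cost $l$. We write $z=(x,u)$ and $\chi(\zeta)=\det(\zeta I-A)$. A *steady state* is a pair with $x=Ax+Bu$. The following assumption holds throughout.

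**Assumption 1** (Linear convex problem). The pair $(A,B)$ is controllable. The sets $\mathbb X,\mathbb U$ are closed, convex and symmetric neighborhoods of the origin, and $\mathbb U$ is compact. The cost $l$ is convex, zero at the origin and positive elsewhere.

**Definition 1** (Plans and feasibility sets). A *plan of horizon $N$* from $x$ is a solution $z_0,\dots,z_N$ of (1) with $x_0=x$, $u_j\in\mathbb U$ for $j\ge0$, and $x_j\in\mathbb X$ for $j\ge1$, whose terminal pair $z_N$ is a steady state. The set of states that admit a plan is $\mathcal F_N$. The set of those that admit a plan with $z_N=0$ is $\mathcal F^s_N$.

**Definition 2** (Scheme). A *scheme of horizon $N$* is any rule that, at each time $t$, selects a plan of horizon $N$ from $x(t)$ and applies its first input.

This covers Algorithms 2 and 3 of [1] with any weight, their multi-step and self-tuning variants, and MPC for tracking with a terminal equality constraint. It does not cover terminal regions.

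**Definition 3** (Transition). A *transition of length $L$* is a solution $(\omega_j)_{j\in\mathbb Z}$ of (1), not subject to constraints, with $\omega_j=0$ for $j<0$ and $\omega_j=\omega_L$ for $j\ge L$. Its polynomial is

$$V(\zeta)=\sum_{j=0}^{L}(\omega_j-\omega_{j-1})\zeta^{L-j}=\omega_L+(\zeta-1)\sum_{j=0}^{L-1}\omega_j\zeta^{L-1-j}. \tag{2}$$

Comparing coefficients shows that a real polynomial $V=(V_x,V_u)$ of degree at most $L$ arises in this way if and only if

$$(\zeta I-A)V_x=BV_u. \tag{3}$$

Linear combinations and delays of transitions are transitions. In particular, the moving average of $J$ consecutive samples is a transition of length $L+J-1$ with the same final value.

We use Bernstein's inequalities in the following form. If a scalar or vector polynomial $V$ of degree at most $L$ has Euclidean norm at most $b$ on the unit circle, then $|V(\zeta)|\le bs^L$ and $|V'(\zeta)|\le Lbs^{L-1}$ whenever $s\ge1$ and $|\zeta|\le s$.

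## 3 Horizon needed for convergence on the whole feasibility set

In this section we restrict the plant as follows.

**Assumption 2** (One saturating input). $m=1$, $\mathbb X=\mathbb R^n$, $\mathbb U=[-1,1]$ and $\chi(1)\ne0$.

The admissible steady states are $(sg,s)$ with $|s|\le1$, where $g=(I-A)^{-1}B$.

**Definition 4** (Blocking horizon). The horizon $N$ is *blocking* if the only plan from $g$ is the constant plan $z_j\equiv(g,1)$.

With a blocking horizon, every scheme started at $g\in\mathcal F_N$ stays there forever. Any convergence guarantee on $\mathcal F_N$ therefore requires a non-blocking horizon.

Equation (3) with $V_u=p$ has a polynomial solution exactly when $p(A)B=0$. By controllability, this means that $\chi$ divides $p$. For a real polynomial $p$ of degree at most $L$, define $w_j$ by

$$\frac{p(\zeta)}{\zeta-1}=\sum_{j\ge0}w_j\zeta^{L-1-j},\qquad|\zeta|>1,$$

and put $w_j=0$ for $j<0$. When $\chi$ divides $p$, the sequence $w$ is the input of the corresponding transition. We call $p\neq0$ *one-sided* if all $w_j\ge0$. This property does not depend on $L$.

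**Lemma 1.** *Let Assumption 2 hold, and let $p$ have least degree among the one-sided multiples of $\chi$. Then $p/\chi$ has no root in $[0,1]$, and $p(1)>0$.*

**Proof.** If $\zeta_0\in[0,1]$ were such a root, $p/(\zeta-\zeta_0)$ would be a multiple of $\chi$ of lower degree. It would be one-sided, because $1/(\zeta-\zeta_0)=\sum_{i\ge0}\zeta_0^i\zeta^{-i-1}$ has nonnegative coefficients. Hence there is no such root. Since $\chi(1)\neq0$, we get $p(1)\ne0$, and $p(1)=w_L\ge0$. ∎

**Proposition 1.** *Under Assumption 2, the following are equivalent:*

**a)** *$N$ is non-blocking;*

**b)** *$\chi$ has a one-sided multiple of degree at most $N$;*

**c)** *([1, Assumption 7] with horizon $N$) there is $\bar\epsilon>0$ such that every admissible steady state $\bar z$ admits a plan from $\bar x$ with $l(z_N)\le\max\{0,l(\bar z)-\bar\epsilon\}$.*

**Proof.** Applying c) at $(g,1)$ gives a). A nonconstant plan from $g$ gives a nonzero transition with input $w_j=1-u_j\ge0$, so a) implies b).

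Assume b). Take $p$ from Lemma 1, scaled so that $p(1)=1$, and put $d=1/\max_jw_j\le1$. For $0\le s\le1$, the inputs $s-\min(s,d)w_j$ lie in $[-1,1]$. They form a plan from $sg$ that ends at the steady state with input $s-\min(s,d)$. If $s\le d$, the terminal cost is zero. Otherwise, by convexity, it is lower than $l(sg,s)$ by at least $l(dg,d)>0$. Negative $s$ is treated in the same way. ∎

So, for these plants, the sufficient condition of [1] cannot be weakened by any scheme. We now bound what it allows. For an integer $N\ge2$ and a real $\tau\ge N$, put

$$\theta=1-\frac1\tau,\qquad a=(1-\theta)\theta^{N-1},$$

$$q_t=1\ \ (t<0),\qquad q_t=q_{t-1}-a\,q_{t-N}\ \ (t\ge0). \tag{4}$$

For all $t$ we have

$$0<\theta q_{t-1}\le q_t\le q_{t-1}. \tag{5}$$

Indeed, if (5) holds before time $t\ge0$, then $0<aq_{t-N}\le a\theta^{1-N}q_{t-1}=(1-\theta)q_{t-1}$. It follows from (4) and (5) that $\theta^{t+1}\le q_t\le(1-a)^{t+1}$ for $t\ge0$. Define

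$$r=\min\{t\ge0:q_t\le1/2\},\qquad M(N,\tau)=2N+r.$$

**Theorem 1.** *Let $N\ge2$ and $\tau\ge N$.*

**a)** *(limit on the saving) Let Assumption 2 hold, let $N$ be non-blocking, and let $A$ have no real eigenvalue in $(1-1/\tau,1)$. Then*
$$\mathcal F_N\subseteq\mathcal F^s_{M(N,\tau)}.$$

**b)** *(exactness) There is a Schur stable plant of order $N$ that satisfies the hypotheses of a) and has $\mathcal F_N\not\subseteq\mathcal F^s_{M(N,\tau)-1}$.*

**c)** *(size of the bound) With $\gamma=3+e-\sqrt{2e}=3.3866\ldots$,*
$$M(N,N)<\gamma N,\qquad\lim_{N\to\infty}\frac{M(N,N)}N=\gamma,$$
$$2N-2+\tau\ln2<M(N,\tau)<3.2N+\tau\ln2 .$$

**Proof.** **a)** Take $p$ from Lemma 1, with $p(1)=1$. Let $w$ be the input of its transition of length $N$, so that $w_j\ge0$ and $w_j=1$ for $j\ge N$. Neither $\chi$ nor $p/\chi$ vanishes on $(\theta,1]$, so $p(\theta)\ge0$. By (2), this reads

$$a\sum_{j=0}^{N-1}w_j\theta^{-j}\le1. \tag{6}$$

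Put $y_t=\min\{1,2(1-q_t)\}$ and $\alpha_t=y_t-y_{t-1}$. The numbers $\alpha_t$ are nonnegative, vanish outside $0\le t\le r$, and sum to 1. Therefore

$$\tilde w_t=\sum_i\alpha_iw_{t-i}=\sum_{j=0}^{N-1}w_j\alpha_{t-j}+y_{t-N} \tag{7}$$

is the input of a transition of length $N+r$, with $\tilde w_t\ge0$ and final value 1.

By (4) and (5), $\alpha_{t-j}\le2aq_{t-j-N}\le2a\theta^{-j}q_{t-N}$. Inserting this in (7) and using (6) gives

$$\tilde w_t\le2q_{t-N}+y_{t-N}\le2 .$$

Hence, for $|s|\le1$, the inputs $s(1-\tilde w_t)$ are admissible and steer $sg$ to the origin in $N+r$ steps. Every state in $\mathcal F_N$ reaches some $sg$ in $N$ steps, which proves the inclusion.

**b)** Take a controllable single-input plant with

$$\chi(\zeta)=\zeta^N-\zeta^{N-1}+a. \tag{8}$$

The polynomial $\chi/a$ is one-sided, with $w=(1/a,0,\dots,0,1,1,\dots)$. The function $(1-\zeta)\zeta^{N-1}$ is strictly decreasing on $[1-1/N,1]$, so $\chi>0$ on $(\theta,1]$. Thus the hypotheses of a) hold.

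The impulse response of the recursion $y_t=y_{t-1}-ay_{t-N}$ is $q_{t-N}$, $t\ge0$. It is positive and decays exponentially, so the plant is Schur stable.

Suppose that $g\in\mathcal F^s_{N+r-1}$. Then there is a transition of length $N+r-1$ whose input satisfies $\tilde w_t\le2$ and has final value 1. Its input polynomial is a multiple of $\chi$, so it equals

$$\frac{\chi(\zeta)}a\sum_{i=0}^{r-1}\alpha_i\zeta^{r-1-i}$$

for some real $\alpha_i$ with sum 1. Let $y_t$ now denote their partial sums. Formula (7) becomes $y_t=y_{t-1}-ay_{t-N}+a\tilde w_t$. Positivity of the impulse response gives

$$1=y_{r-1}\le2a\sum_{j=0}^{r-1}q_{j-N}=2(1-q_{r-1})<1,$$

a contradiction. Hence $g\notin\mathcal F^s_{N+r-1}$.

Let $\mathcal S=\{sg:|s|\le1\}$, and let $\mathcal R$ be the set reachable from the origin in $N$ steps. Since $A$ is invertible and $\mathcal R=-\mathcal R$,

$$A^N\mathcal F_N=\mathcal S+\mathcal R,\qquad A^N\mathcal F^s_{2N+r-1}=\mathcal F^s_{N+r-1}+\mathcal R .$$

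These sets are compact and convex, and support functions add under Minkowski sums. So $\mathcal F_N\subseteq\mathcal F^s_{2N+r-1}$ would imply $\mathcal S\subseteq\mathcal F^s_{N+r-1}$, which is false.

**c)** See the Appendix. ∎

**Remark 1.** For a nonconstant one-sided $p$ of degree at most $N$, formula (2) gives $p'>0$ on $(1-1/N,1)$. A non-blocking horizon therefore allows at most one real pole in this interval, counted with multiplicity. If there is none, Theorem 1 applies with $\tau=N$. If there is one, say $\lambda$, it applies with $\tau=1/(1-\lambda)$. Beyond a constant factor, the generalized constraint can thus save the time constant of one real pole and nothing else, whatever the order of the plant.

## 4 Lower bounds on the convergence time

Blocking occurs on the boundary of the constraints, and it can be avoided by discarding the boundary steady states [2,3]. We next show what a short horizon costs in that case. Assumption 2 is replaced by the following one.

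**Assumption 3** (Ellipsoidal approximation). There are $Q\succeq0$, $R\succ0$ and $\kappa\ge1$ such that $\|z\|=(x^*Qx+u^*Ru)^{1/2}$ satisfies

$$\{z:\|z\|\le1\}\subseteq\mathcal Z\subseteq\{z:\|z\|\le\kappa\}.$$

Moreover, either I) $Q\succ0$, or II) $Q=0$ and $\chi(1)\ne0$.

If $\mathbb X$ is bounded, John's ellipsoid theorem gives case I) with $\kappa\le\sqrt{n+m}$. Under Assumption 2, case II) holds with $\kappa=1$.

In case I), let $P$ be the stabilizing solution of the Riccati equation with weights $Q,R$. In case II), let $P=0$. Put

$$W=(R+B^\top PB)^{1/2},\qquad G=W^{-2}B^\top PA,\qquad A_c=A-BG.$$

Completing the square gives, for complex $x,u$,

$$\|(x,u)\|=|W(u+Gx)|\qquad\text{if }Ax+Bu=\zeta x\text{ with }|\zeta|=1. \tag{9}$$

Since $I-A_c$ is invertible, $z\mapsto W(u+Gx)$ is an isometry from the space of steady states onto $\mathbb R^m$.

Let $\chi_c$ be the characteristic polynomial of $A_c$. Its roots $\lambda_i$ are the regulator poles in case I) and the plant poles in case II). Order them so that $\delta_i=|1-\lambda_i|$ is nondecreasing, and put

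$$\rho_k=\prod_{i=1}^k\frac{\delta_1}{\delta_i}\in(0,1].$$

**Definition 5** (Transfer and capture times). The *transfer time* $T$ is the least horizon such that $\bar x\in\mathcal F^s_T$ for every steady state $\bar z\in\frac12\mathcal Z$. An integer $K\ge0$ is a *capture time* of a scheme if, started from any such $\bar x$, the scheme selects a plan with $\|z_N\|\le1/4$ at some time $t\le K$.

Capture is a weak requirement. For small $\epsilon$, any bound over these initial states on the convergence time $\overline T$ of [1, Theorem 3] is a capture time.

We compare $K$ and $T$ through the quantity

$$H(L)=\min\Big\{\max_{|\zeta|=1}|p(\zeta)|:\ p\text{ real},\ \deg p\le L,\ \chi_c\mid p,\ p(1)=1\Big\},$$

with $H(L)=\infty$ for $L<n$. Assumption 3 is in force in the next three lemmas.

**Lemma 2.** *If a scheme of horizon $N$ has capture time $K$, then*
$$H(3mN)\le\big(40\kappa(K+N)/N\big)^m .$$

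**Proof.** Fix a steady state $\bar z$ with $\|\bar z\|=1/2$, and run the scheme from $\bar x$. For $t\ge0$, let $z^t$ be the two-sided trajectory that equals $\bar z$ at negative times, follows the closed loop before time $t$, then follows the plan selected at $t$, and finally rests at its terminal pair. Put $z^{-1}\equiv\bar z$. All these trajectories lie in $\mathcal Z$.

If $-1\le t<t'\le t+N$, then $z^t-z^{t'}$ vanishes up to time $t$ and is constant from time $t'+N$ on. After a shift, it is a transition of length $2N-1$ with norm at most $2\kappa$.

Let $t^*\le K$ be a time at which the terminal pair $z^*$ has norm at most $1/4$. Split $[-1,t^*]$ into at most $(K+N)/N$ intervals of length at most $N$, and add the corresponding shifted transitions. The sum $\omega$ has length $2N-1$, final value $\bar z-z^*$, and norm at most $b=2\kappa(K+N)/N$ at every time.

The moving average of $N$ samples of $\omega$ has increments $(\omega_j-\omega_{j-N})/N$ for $0\le j\le3N-2$. Their norms sum to at most $5b$. Its polynomial $V$ therefore satisfies

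$$\deg V\le3N,\qquad\|V(1)-\bar z\|\le\tfrac14,\qquad\|V(\zeta)\|\le5b\quad(|\zeta|=1).$$

Repeat this construction $m$ times, choosing the $i$-th steady state orthogonal to $V_1(1),\dots,V_{i-1}(1)$. Then $V_i(1)$ is at distance at least $1/4$ from the span of its predecessors. Let $\Phi(\zeta)$ be the $m\times m$ matrix with columns $W(V_{i,u}+GV_{i,x})$. By (3), (9) and Hadamard's inequality,

$$|\det\Phi(1)|\ge4^{-m},\qquad|\det\Phi(\zeta)|\le(5b)^m\quad(|\zeta|=1).$$

It remains to show that $\chi_c$ divides $\det\Phi$. Let $\zeta$ act on $\mathbb R^n$ as $A_c$. The module homomorphism

$$\mathbb R[\zeta]^m\to\mathbb R^n,\qquad\sum_jf_j\zeta^j\mapsto\sum_jA_c^jBW^{-1}f_j$$

is onto by controllability. It annihilates each column $\Phi_i$, because $BW^{-1}\Phi_i=(\zeta I-A_c)V_{i,x}$. Thus $\mathbb R^n$ is a quotient of $\mathbb R[\zeta]^m/\Phi\,\mathbb R[\zeta]^m$. By the Smith form, multiplication by $\zeta$ on the latter has characteristic polynomial proportional to $\det\Phi$, which gives the divisibility.

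The polynomial $p=\det\Phi/\det\Phi(1)$ now shows that $H(3mN)\le(20b)^m$. ∎

**Lemma 3.** *If $H(L)\le e$, then $T\le5\kappa L$.*

**Proof.** Let $p$ attain $H(L)$, and let $\bar z\in\frac12\mathcal Z$ be a steady state. With $v=\bar u+G\bar x$, define

$$V_x=p(\zeta)(\zeta I-A_c)^{-1}Bv,\qquad V_u=p(\zeta)v-GV_x .$$

These are polynomials of degree at most $L$ that satisfy (3), and $V(1)=\bar z$. By (9), $\|V\|\le b:=e\kappa/2$ on the unit circle. Let $\omega$ be the corresponding transition.

For $\zeta=e^{\mathrm i\varphi}$ with $0<|\varphi|\le\pi$, Bernstein's inequality and the triangle inequality give

$$\Big\|\frac{V(\zeta)-V(1)}{\zeta-1}\Big\|\le b\min\{L,\pi/|\varphi|\}.$$

By (2) and Parseval's identity, $\sum_{j<L}\|\omega_j\|^2\le2Lb^2$. Hence $\sum_{j<L}\|\omega_j\|\le\sqrt2Lb$.

Let $\hat\omega$ be the moving average of $J=\lceil2\sqrt2Lb\rceil$ samples of $\omega$. Each $\hat\omega_j$ is within $1/2$ of the segment from $0$ to $\bar z$. Therefore $\bar z-\hat\omega_j\in\frac12\mathcal Z+\frac12\mathcal Z=\mathcal Z$. This trajectory reaches the origin in $L+J-1\le(1+\sqrt2e\kappa)L\le5\kappa L$ steps. ∎

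The last lemma is the main step. It shows that $H$ falls at least like the $k$-th power of the degree until it is of order one, however many further poles there are. Its proof is in the Appendix.

**Lemma 4.** *Let $L\ge n$ and $1\le k\le n$. Then $H(L')\le e$ for some*
$$L'\le17k^2L\,\big(H(L)/\rho_k\big)^{1/k}.$$

**Theorem 2.** *Let Assumption 3 hold, and let a scheme of horizon $N$ have capture time $K$. Then:*

**a)** *(price of a short horizon) for every $1\le k\le n$,*
$$K+N\ \ge\ \frac N{40\kappa}\,\rho_k^{1/m}\Big(\frac T{255\,\kappa k^2mN}\Big)^{k/m};$$

**b)** *(comparison with the transfer time) $T\le255\kappa m(40\kappa)^m(K+N)$.*

**Proof.** **a)** By Lemma 2, $H(3mN)$ is finite. Lemmas 3 and 4 give

$$T\le255\,\kappa k^2mN\big(H(3mN)/\rho_k\big)^{1/k}.$$

Insert the bound of Lemma 2 and rearrange.

**b)** From each initial state in Definition 5, follow the closed loop until capture and then follow the selected plan. This is a plan of horizon $K+N$. So there is a scheme of horizon $K+N$ with capture time $0$. Apply a) to it with $k=1$. ∎

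**Remark 2.** If $\rho_{m+1}$ is bounded below, shortening the horizon from $T$ to $N$ multiplies the time $K+N$ by a factor of order at least $(T/N)^{1/m}$, relative to $T$. For $m=1$ and $n\ge2$,

$$N(K+N)\ge c\,\kappa^{-3}\,\frac{\delta_1}{\delta_2}\,T^2 \tag{10}$$

with an absolute constant $c>0$. The ratio $\delta_1/\delta_2$ equals 1 whenever $\lambda_1$ is not real. The left side of (10) measures the number of predicted stages optimized until capture. Without a dominant real pole, no choice of $N$ reduces it below the order $T^2$ of a horizon $T$ used for $T$ steps. The numerical constants are crude, so Theorem 2 should be read as a scaling law.

The next result shows that neither the exponent $k/m$ nor the factor $\rho_k^{1/m}$ can be improved in general.

**Theorem 3.** *Let $1\le m\le n$ and $N\ge2n$. Let $\lambda_1,\dots,\lambda_n$ be any self-conjugate list with $0<|1-\lambda_i|\le1/N$. There is a controllable plant with these poles, $m$ inputs, $\mathbb X=\mathbb R^n$ and $\mathbb U$ the Euclidean unit ball, such that, with $Q=0$ and $R=I$:*

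**a)** *(transfer time) $T>1/(4\delta_1)$;*

**b)** *(matching scheme) some scheme of horizon $N$ has a capture time*
$$K\le C_n\max\big\{T,\ N\rho_n^{1/m}(T/N)^{n/m}\big\},$$
*where $C_n$ depends only on $n$.*

**Proof.** Put $\eta_i=1/(N\delta_i)\ge1$ and $\Gamma=\max\{\eta_1,(\eta_1\cdots\eta_n)^{1/m}\}$. With $D=N(\zeta-1)$, write

$$\prod_{i=1}^n\frac{\zeta-\lambda_i}{1-\lambda_i}=1+\sum_{j=1}^nc_jD^j .$$

The $c_j$ are real, $c_n\ne0$, and $|c_j|\le2^n\eta_1\cdots\eta_j\le2^n\Gamma^{\min(j,m)}$. Read $\zeta$ as the forward shift, and define the plant by

$$\begin{aligned}u_1&=y_1+\sum_{j=1}^{m-1}c_j\Gamma^{1-j}Dy_j+\Gamma^{1-m}\sum_{j=m}^nc_jD^{j-m+1}y_m,\\ u_i&=y_i-\Gamma Dy_{i-1},\qquad i=2,\dots,m.\end{aligned} \tag{11}$$

Here subscripts denote components. The state is $(y_1,\dots,y_m,Dy_m,\dots,D^{n-m}y_m)\in\mathbb R^n$.

For a given state, (11) is a bijection between $u$ and $(Dy_1,\dots,Dy_{m-1},D^{n-m+1}y_m)$. The plant is therefore feedback equivalent to $m$ chains of integrators, and it is controllable. For $u=0$ we get $y_i=(\Gamma D)^{i-1}y_1$ and $(1+\sum_jc_jD^j)y_1=0$, so its poles are the $\lambda_i$. At steady states, $y=u$ is constant.

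**a)** Let $\xi^\top A=\lambda_1\xi^\top$ with $\xi\ne0$, and put $b=\max_{u\in\mathbb U}|\xi^\top Bu|>0$. Some steady state with $|\bar u|=1/2$ has $|\xi^\top\bar x|=b/(2\delta_1)$. Steering it to zero in $T$ steps requires

$$\frac1{2\delta_1}\le\sum_{j=1}^T|\lambda_1|^{-j}\le T(1-\delta_1)^{-T}.$$

If $T\delta_1\le1/4$, the right side is at most $1/(3\delta_1)$, which is impossible.

**b)** Fix a smooth nondecreasing function $\phi$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. For $d\in\mathbb R^m$, the trajectory

$$y(j)=\bar y-\phi(j/N)\,d$$

joins the steady states $\bar y$ and $\bar y-d$ in $N$ steps. It starts at rest because $N\ge2n$.

We have $|D^i\phi(j/N)|\le\max|\phi^{(i)}|$. In (11), every term of $u-y$ contains some $D^i$ with $1\le i\le n$ and has a coefficient of modulus at most $2^n\Gamma$. Hence $|u(j)-y(j)|\le C\Gamma|d|$, where $C$ depends only on $n$.

Starting from $\bar y$ with $|\bar y|\le1/2$, perform $J=\lceil C\Gamma\rceil$ such moves in succession, each with $d=\bar y/J$. Then $|u|\le1$ throughout. At each time, select as plan the remainder of the current move, padded with its final steady state. This is a scheme of horizon $N$ with capture time $(J-1)N\le C\Gamma N$.

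Finally, $\eta_1\cdots\eta_n=\rho_n\eta_1^n$, and $\eta_1<4T/N$ by a). ∎

## 5 Examples

### 5.1 Two equal lags

Let Assumption 2 hold with $\chi(\zeta)=(\zeta-1+1/\tau)^2$, where $\tau\ge2$ is an integer. The controllability index is 2, yet every $N<\tau$ is blocking by Remark 1. For $N=\tau$, the polynomial (8) has a double root at $1-1/\tau$, so this horizon is non-blocking.

The guarantee of [1] thus needs exactly $N\ge\tau$. By Theorem 1, a fixed terminal constraint covers $\mathcal F_\tau$ with a horizon below $3.39\tau$.

Discarding the boundary steady states permits $N=2$. However, $T>\tau/4$ by the argument for Theorem 3-a), so (10) forces a capture time of order at least $\tau^2$.

### 5.2 The linear example of [1]

With $v=u_1-u_2$, the first example of [1] reads

$$x_1^+=x_1+x_2+v,\qquad x_2^+=x_2-v,\qquad|v|\le4,\quad\|x\|_\infty\le h,$$

where $h=10$ or $h=100$. Regard $v$ as the input. Assumption 3 holds with $Q=h^{-2}I$, $R=1/16$ and $\kappa=\sqrt3$.

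By the return difference identity, the regulator poles satisfy $h^2s^2+48s+16=0$, where $s=2-\zeta-1/\zeta$. For $h>6$ they form a nonreal pair, so $\rho_2=1$. Moving $x_1$ by $h/2$ from rest requires $2T(T+1)\ge h/2$. Thus (10) shows that $N(K+N)$ grows at least linearly in $h$, for every scheme.

Blocking also occurs here, through the state constraint. The variable $\sigma=x_1+x_2$ satisfies

$$\sigma^+-h=2(\sigma-h)+(h-x_1).$$

Along a plan from $(h,0)$, the quantity $\sigma-h$ starts at zero and is nondecreasing. At the terminal steady state it is at most zero. Hence $x_1\equiv h$, whatever the horizon. Assumption 7 of [1], which is stated there to hold for this example, therefore fails at $(\pm h,0)$. The simulation reported in [1] starts elsewhere and is not affected.

## 6 Conclusions

For linear plants with one saturating input, no state constraints and no pole at 1, we found the exact worst-case horizon saving of a convergent scheme with a generalized terminal state constraint. It is a factor below $3+e-\sqrt{2e}$, unless a single real pole is slower than the horizon. Under symmetric convex constraints satisfying Assumption 3, a short horizon also slows convergence from interior steady states, by a power of $T/N$, as soon as there are more comparably slow poles than inputs. Terminal regions and nonlinear plants are not covered by these bounds.

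## Appendix

*Proof of Theorem 1-c).* The bounds $\theta^{t+1}\le q_t\le(1-a)^{t+1}$ give

$$(\tau-1)\ln2-1\le r<\frac{\ln2}a .$$

Since $\tau\ge N$,

$$\frac1a=\tau\Big(1+\frac1{\tau-1}\Big)^{N-1}\le\tau e^{N/\tau}\le\tau+(e-1)N .$$

As $(e-1)\ln2<1.2$, the two-sided bound on $M(N,\tau)$ follows.

Now let $\tau=N$, and put $c=aN=(1-1/N)^{N-1}$. Then $c\le1/2$, and

$$\ln c=-1+\sum_{i\ge1}\frac{N^{-i}}{i(i+1)},$$

so that $c\ge1/e+1/(2eN)$ and $c\to1/e$. Solving (4) gives, for $0\le j\le N$,

$$q_{N-1+j}=f(c,j/N)+\frac{c^2j}{2N^2},\qquad f(c,s)=1-c(1+s)+\frac{c^2s^2}2 .$$

For $0<c\le1/2$ and $0\le s\le1$, we have $\partial_sf<0$ and $\partial_cf\le-1$. Moreover, $f(1/e,s^*)=1/2$ at $s^*=e-\sqrt{2e}$. Taking $j=\lceil s^*N\rceil$ gives

$$q_{N-1+j}\le\frac12-\frac1{2eN}+\frac1{8N}<\frac12 .$$

Hence $r<(1+s^*)N$ and $M(N,N)<\gamma N$. For fixed $0\le s<s^*$, we have $q_{N-1+\lfloor sN\rfloor}\to f(1/e,s)>1/2$. So $\liminf r/N\ge1+s^*$, which proves the limit. ∎

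*Proof of Lemma 4.* Let $p$ attain $H=H(L)\ge1$, and put $s_0=1/(2L)$.

*Step 1: the zeros near 1 are the prescribed ones.* Suppose that $p/\chi_c$ has a root $\zeta_0$ with $|1-\zeta_0|\le s_0$. Consider

$$\tilde p(\zeta)=(1-\zeta_0)\,\frac{p(\zeta)}{\zeta-\zeta_0}.$$

It is a multiple of $\chi_c$, and $\tilde p(1)=1$. On $|\zeta|\le1+s_0$, Bernstein's inequality gives $|p'|\le\sqrt e\,LH$. Hence $|\tilde p|\le s_0\sqrt e\,LH<H$ on the unit circle. Taking real parts of the coefficients preserves these properties, which contradicts minimality. So every zero of $p$ in $|\zeta-1|\le s_0$ is one of the $\lambda_i$.

*Step 2: a pointwise bound.* Let $\mu(s)=\max_{|\zeta-1|\le s}|p(\zeta)|$ and $s_1=\min\{\delta_1,s_0\}$. Then $\mu(s_0)\le(1+s_0)^LH\le2H$. We claim that

$$\mu(s)\le2H(4Ls)^k/\rho_k\qquad(s_1\le s\le s_0). \tag{12}$$

This is clear if $\delta_1\ge s_0$. Otherwise $s\ge\delta_1$. Divide $p$ by the Blaschke factors of the disc $|\zeta-1|<s_0$ for those $\lambda_i$, $i\le k$, that lie in it. On $|\zeta-1|\le s$, each such factor has modulus at most $(s+\delta_i)/s_0$. For the remaining indices $i\le k$, this ratio exceeds 1. The maximum principle gives

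$$\mu(s)\le2H\prod_{i=1}^k\frac{s+\delta_i}{s_0},$$

and $s+\delta_i\le2s\delta_i/\delta_1$ yields (12).

Next let $0<s<s_1$ and $t=s_1/s$. By Step 1, the function $\ln\mu(s_1)-\ln|p|$ is nonnegative and harmonic on $|\zeta-1|<s_1$. Since $p(1)=1$, Harnack's inequality gives

$$\ln\mu(s)\le\frac2{t+1}\ln\mu(s_1).$$

If $\mu(s)\ge e$, it follows that

$$\mu(s_1)\ge\mu(s)\,e^{(t-1)/2}\ge\mu(s)\Big(\frac t{2k}\Big)^k .$$

Combine this with (12) at $s_1$. On the part of the unit circle where $|\zeta-1|>s_0$, use $|p|\le H$. Altogether,

$$|p(\zeta)|\le\max\Big\{e,\ \frac{2H}{\rho_k}\big(8kL|\zeta-1|\big)^k\Big\}\qquad(|\zeta|=1). \tag{13}$$

*Step 3: filtering.* Put

$$J=\big\lceil16kL(H/\rho_k)^{1/k}\big\rceil,\qquad S(\zeta)=\Big(\frac{1+\zeta+\dots+\zeta^{J-1}}J\Big)^k .$$

Then $S(1)=1$. On the unit circle, $|S|\le1$ and $|S|\le(2/(J|\zeta-1|))^k$. By (13), $|pS|\le\max\{e,2\}=e$ there. The polynomial $pS$ is a real multiple of $\chi_c$ with value 1 at $\zeta=1$, and its degree is at most

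$$L+k(J-1)\le17k^2L(H/\rho_k)^{1/k}.$$

This proves the lemma. ∎
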